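# The Cost of a Kink: Coupling-based Diagnostics and Stepsize Schemes on the Lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

The coupling-based diagnostic of Li and Xie runs two copies of Stochastic Gradient Descent (SGD) on the same data and lowers the stepsize $\gamma$ once they are close. Its theory needs a smooth loss, but it is also used on the Lasso. We ask how long the diagnostic waits when the minimizer lies on kinks of the loss, and find the exact exponent for the Lasso with Gaussian design. The error saturates within $\gamma^{-1+o(1)}$ steps. However, if the solution has $m\ge1$ zero coefficients, the two copies need $\gamma^{-2-a\alpha+o(1)}$ steps to come within distance $\gamma^{1+a}$, for $0<a<1$. The exponent $\alpha$ is determined by an explicit elliptic operator, and $\alpha/m\to1$ as $m\to\infty$. For $m\ge3$, we deduce that the adaptive coupling-based scheme converges at rate $k^{-1/(2+a\alpha)+o(1)}$, where $a$ is set by its decay factors. For $m=0$ it achieves $k^{-1+o(1)}$. Sparsity thus causes a curse of dimensionality on a strongly convex problem with identity covariance.

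## 1 Introduction

SGD minimizes a function $f$ through the recursion
$$\theta_{k+1}=\theta_k-\gamma\,\nabla f_k(\theta_k),$$
where $\nabla f_k$ is a noisy gradient, or a noisy subgradient if $f$ has kinks. On a strongly convex problem, a constant stepsize brings the error to order $\gamma$ in about $1/\gamma$ iterations. A convergence diagnostic should notice this moment, so that the stepsize can be lowered.

Earlier diagnostics monitor inner products of gradients (Pflug 1983; Chee and Toulis 2018) or the distance travelled (Pesme, Dieuleveut, and Flammarion 2020). Li and Xie (2024) monitor the distance between two runs that share their data. For smooth strongly convex losses, they prove that a small expected distance implies approximate stationarity. They also report good results on the Lasso, which their analysis does not cover.

Contraction estimates are a standard route to the ergodicity of SGD (Dieuleveut, Durmus, and Bach 2020). They now reach sub-quadratic losses (Zhang et al. 2025) and flat minima (Zhang, Mao, and Mukherjee 2026), but these works assume a differentiable objective. With kinks, the evidence is mixed. One-dimensional diffusions with discontinuous dissipative drift synchronize exponentially fast (Aryasova, Pilipenko, and Roelly 2020). In contrast, Bassily et al. (2020) show that non-smoothness can separate two SGD runs by order $\gamma\sqrt k$, using a worst-case loss whose dimension grows with the horizon. For the Lasso, the $O(\gamma)$ error plateau is known (Ying and Sayed 2015). We know of no result on the time that coupled runs take to meet.

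In this paper, we ask: *what does a kink cost the coupling-based scheme?* Our contributions are as follows. First, we show that one zero coefficient raises the waiting time from about $\gamma^{-1}$ to about $\gamma^{-2}$, and we find the exact exponent for any number of zeros (Theorem 1). Second, we determine its growth with the number of zeros (Proposition 2). Lastly, we obtain the exact convergence exponent of the adaptive stepsize scheme (Theorem 2), which requires control of the iterates at its data-dependent restart times.

Several ingredients have precedents. A sign step acts as a rotation of a circle, as is familiar from sigma–delta modulation (Gray 1987). Long transients of discontinuous, locally contracting maps are known in physics as stable chaos (Politi et al. 1993). An effective dimension decides whether particles meet in rough stochastic flows (Gawędzki and Vergassola 2000; Le Jan and Raimond 2002). Our use of homogeneous test functions for a two-point motion follows Baxendale and Stroock (1988).

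## 2 Preliminaries

We minimize $f(\theta)=\frac12\mathbb E(y-\langle x,\theta\rangle)^2+\lambda\|\theta\|_1$ on $\mathbb R^d$, with $\lambda>0$, by
$$\theta_{k+1}=\theta_k+\gamma\,(y_k-\langle x_k,\theta_k\rangle)\,x_k-\gamma\lambda\operatorname{sgn}\theta_k. \tag{1}$$

**Assumption 1 (Gaussian design).** We have $y_k=\langle x_k,\tilde\theta\rangle+\xi_k$, where $x_k\sim\mathcal N(0,I_d)$ and $\xi_k\sim\mathcal N(0,\sigma^2)$ are all independent and $\sigma>0$.

**Assumption 2 (Sparse signal).** The vector $\tilde\theta$ vanishes on a set $Z$ of $m$ coordinates. On the complement $S$, which may be empty, $|\tilde\theta_i|>\lambda$.

Both assumptions hold throughout. They give a streaming, isotropic version of the Lasso experiment of Li and Xie. The minimizer is $\theta^\star=\tilde\theta-\lambda\operatorname{sgn}\tilde\theta$. Fix a ball $\mathcal B$ around $\theta^\star$ on which the signs in $S$ are constant. On this ball,
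$$f(\theta)-f(\theta^\star)=\tfrac12\|\theta-\theta^\star\|^2+\lambda\|\theta_Z\|_1. \tag{2}$$

**Conventions.** The problem is fixed and $\gamma\to0$. Put
$$h=\log^2(1/\gamma),\qquad \ell=\lceil h^6\rceil,\qquad n_0=2\lceil h/\gamma\rceil .$$
The notation $\tilde O$ hides powers of $h$. A quantity is *negligible* if it is $O(\gamma^p)$ for every $p$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. Constants $c,C$ and error terms are uniform over the starting points under consideration. The samples with index below $k$ generate $\mathcal F_k$.

Over polynomially many steps, $\|x_k\|,|\xi_k|\le h$ w.o.p. Over $O(\ell)$ steps from a bounded start, every moment of the iterates is $O(1)$. Negligible events therefore contribute negligibly to expectations over such blocks.

**Saturation under constant stepsize.** Let $\theta^{(1)}_k,\theta^{(2)}_k$ follow (1) with the same samples, and let $D_k=\theta^{(1)}_k-\theta^{(2)}_k$. A pair is *$q$-settled* if neither point has a zero coordinate and, for both points,
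$$\|\theta_Z\|\le\gamma h^q,\qquad \|\theta_S-\theta_S^\star\|\le\sqrt\gamma\,h^q,\qquad \|D_S\|\le\gamma h^q .$$
It is *locked* if it is $3$-settled and $\|D_S\|\le\gamma^{3/2}h^3$.

**Lemma 1.** *Fix $p$ and $q\ge3$. The following hold w.o.p. for all $k\le\gamma^{-p}$.*

*(i) A run started within $\gamma^{1/3}$ of $\theta^\star$ satisfies*
$$\|\theta_{k,S}-\theta^\star_S\|\le(1-\gamma)^k\|\theta_{0,S}-\theta^\star_S\|+C\sqrt\gamma h,\qquad \|\theta_{k,Z}\|\le\|\theta_{0,Z}\|\mathbf 1_{k<n_0/2}+C\gamma h .$$

*(ii) A pair that starts $q$-settled is $(q+1)$-settled at time $k$, and is locked if $k\ge n_0$.*

All deferred proofs are in Appendix A. Since $f$ is $1$-strongly convex, the usual one-step estimate also gives
$$\mathbb E\|\theta_k-\theta^\star\|^2\le(1-\gamma)^k\|\theta_0-\theta^\star\|^2+C\gamma. \tag{3}$$
So from any fixed start, the error is $\tilde O(\gamma)$ after $2n_0$ steps, with probability $1-o(1)$.

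> **Algorithm 1: Adaptive coupling-based SGD (after Li and Xie)**
>
> **Input:** $\theta_0$. **Parameters:** stepsize $\gamma$, threshold $\beta$, decay factors $r,\eta\in(0,1)$, lag $b\ge1$.
>
> 1. *Warm-up.* Run (1) for $2n_0$ steps. Let $\theta^{(1)}$ be the last iterate and $\theta^{(2)}$ the iterate $b$ steps earlier.
> 2. *Phase.* Call the current difference $D_0$. Advance both runs until $\|D_k\|^2<\beta\|D_0\|^2$.
> 3. *Restart.* Set $\gamma\gets r\gamma$, $\beta\gets\eta\beta$ and $\theta^{(2)}_k\gets\theta^{(2)}_{k-b}$. Return to step 2.

The warm-up is our addition. We reset $D_0$ in each phase because Li and Xie describe the restarted iterate as the new initial point, although their pseudocode does not display this reset.

Put $a=\log\eta/(2\log r)$, so that restarts preserve $\beta/\gamma^{2a}$. A statement about Algorithm 1 holds *with high probability* if its probability tends to one as the initial stepsize tends to zero, with $\theta_0,r,\eta,b$ and this ratio fixed. This amounts to entering a given schedule at a late phase. In such statements, $k$ counts all iterations and $o(1)$ refers to $k\to\infty$.

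## 3 The Delay of the Coupling-based Statistic

### Dense Setting

If no coefficient vanishes, the runs do not see the kinks and the scheme works as intended.

**Proposition 1 (Dense).** *If $m=0$, then with high probability Algorithm 1 satisfies $f(\theta^{(1)}_k)-f(\theta^\star)\le k^{-1+o(1)}$.*

*Proof.* By (3) and Lemma 1, the warm-up gives a $4$-settled pair with probability $1-o(1)$. Consider a phase of length $\tau$ started from such a pair. Almost surely $D_0\ne0$. W.o.p. the signs of the two runs agree up to time $n_0$, so $D_{k+1}=(I-\gamma x_kx_k^\top)D_k$.

This recursion multiplies $\mathbb E\|D_k\|^2$ by $1-2\gamma+(d+2)\gamma^2\le1-\gamma$. Hence $\tau\le n_0$ w.o.p. Lemma 2(i) in the appendix, stopped when $\|D_k\|>2\|D_0\|$, gives $\|D_k-(1-\gamma)^kD_0\|=\tilde O(\sqrt\gamma)\|D_0\|$. Hence $(1-\gamma)^\tau\le\gamma^c$.

Thus $\tau=\gamma^{-1+o(1)}$, and by Lemma 1(i) the restarted pair is again $4$-settled. The failure probabilities of the phases sum to $o(1)$. The stepsize at iteration $k$ is therefore $k^{-1+o(1)}$, and (2) concludes. ∎

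### Sparse Setting

Let $m\ge1$ and rescale the difference to $\Delta_k=D_k/(2\gamma\lambda)$. Then
$$\Delta_{k+1}=\Delta_k-\zeta_k-\gamma\langle x_k,\Delta_k\rangle x_k,\qquad \zeta_k=\tfrac12\big(\operatorname{sgn}\theta_k^{(1)}-\operatorname{sgn}\theta_k^{(2)}\big). \tag{4}$$
Almost surely no coordinate vanishes, so $\zeta_k$ is an integer vector. Define the *offset* by
$$\delta_0=\Delta_{0,Z},\qquad \delta_{k+1}=\delta_k+Y_k,\qquad Y_k=-\gamma\langle x_k,\Delta_k\rangle x_{k,Z}.$$
Then $\delta_k\equiv\Delta_{k,Z}$ modulo $\mathbb Z^m$. Writing $|z|_{\mathbb T}$ for the distance from $z$ to the integer lattice, we have
$$\|\Delta_k\|\ge|\delta_k|_{\mathbb T}. \tag{5}$$

One might expect strong convexity to pull the offset to the lattice. However, its drift is $-\gamma\Delta_{k,Z}$, and $\Delta_{k,Z}$ averages to zero, because occasional sign disagreements cancel the contraction. The offset must find the lattice by diffusion, which is hard in high dimension. Moreover, a restart sets $\|\Delta_0\|=\tilde O(1)$, so Algorithm 1 operates at the scale where (5) matters.

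We now define the exponent. Let $\operatorname{st}(w)=\operatorname{sgn}(w)(|w|-\frac12)_+$ and $\varsigma_\star^2=(\sigma^2+|S|\lambda^2)/(4\lambda^2)$. Consider the stationary scalar chain
$$w_{k+1}=\operatorname{st}(w_k)+e_kg_k,\qquad e_k\sim\mathcal N(0,\varsigma_\star^2),\quad g_k\sim\mathcal N(0,1),$$
with independent inputs. Put $T=\min\{k\ge0:|w_k|<\frac12\}$ and $\chi=3+2\,\mathbb E[g_0^2T]$. This constant is finite (Appendix A.5) and does not depend on $m$. On $\mathbb R^m$, define
$$\mathcal A=\sum_{j=1}^mA_j(z)\,\partial_j^2,\qquad A_j(z)=\|z\|_1+(\chi-1)|z_j| .$$
Let $\mathcal H_s$ be the set of positive $C^2$ functions on $\mathbb R^m\setminus\{0\}$ that are homogeneous of degree $-s$. Set
$$\alpha=\sup\{s\ge0:\ \mathcal A\Phi\le0\text{ for some }\Phi\in\mathcal H_s\}.$$

**Proposition 2.** *If $m\le2$, then $\alpha=0$. If $m\ge2$, then*
$$m\Big(1-\frac{\log\chi}{\log m}\Big)\le\alpha+2\le m .$$
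*For $0<s<\alpha$, some $\Phi\in\mathcal H_s$ has $\mathcal A\Phi<0$. For $s>\alpha$, some $\Phi\in\mathcal H_s$ has $\mathcal A\Phi>0$.*

Call a pair *admissible* if it is $4$-settled and $|\delta_0|_{\mathbb T}\ge h^{-2}$. Section 4 shows that the warm-up and the restarts produce such pairs.

**Theorem 1 (Sparse).** *Let $m\ge1$, and fix $a\in[0,1)$ and $K,\epsilon>0$. Start from an admissible pair, and let*
$$h^{-K}\gamma^a\le\rho\le\min\{h^K\gamma^a,\ |\delta_0|_{\mathbb T}/2\}.$$
*Then, with probability $1-O(\gamma^c)$ for some $c>0$, the time $\tau=\min\{k:\|\Delta_k\|<\rho\}$ satisfies*
$$\gamma^{-2-a\alpha+\epsilon}\le\tau\le\gamma^{-2-a\alpha-\epsilon}.$$

The case $a=0$ covers a phase with a static threshold. Such a phase lasts $\gamma^{-2+o(1)}$ steps whenever $\sqrt\beta\|\Delta_0\|\le|\delta_0|_{\mathbb T}/2$.

The proof uses four claims. The first two give the drift and the covariance of the offset.

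**Claim 1.** *From a $5$-settled pair, $\|\mathbb EY_k\|$ is negligible for $\ell\le k\le2\ell$. From a $4$-settled pair, w.o.p. $\|\delta_k-\delta_0\|=\tilde O(\gamma\sqrt k)$ for all $k\le\gamma^{-2}$.*

**Claim 2.** *There is a $\mathbb Z^m$-periodic field $\Sigma$ of diagonal matrices, independent of $\gamma$, with*
$$c|z|_{\mathbb T}I\preceq\Sigma(z)\preceq C|z|_{\mathbb T}I,\qquad \Sigma_{jj}(z)=A_j(z)+o(\|z\|)\ \text{ as }z\to0,$$
*such that the following hold from a locked pair with offset $z$.*

*(i) $\mathbb E\|\Delta_\ell\|^2\le C|z|_{\mathbb T}+\tilde O(\gamma)$.*

*(ii) If $|z|_{\mathbb T}\ge\gamma^{a'}$ for a fixed $a'<1$, then for $n\in\{\ell,2\ell\}$,*
$$\mathbb E\,(\delta_{\ell+n}-\delta_\ell)(\delta_{\ell+n}-\delta_\ell)^\top=\gamma^2n\big(\Sigma(z)+o(1)|z|_{\mathbb T}\big).$$

Write $\mathcal LF=\operatorname{tr}(\Sigma\nabla^2F)$. A *test function of order $s>0$* is a nonnegative periodic function that is $C^2$ off the lattice and, near $0$, is the sum of an element of $\mathcal H_s$ and a $C^2$ function.

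**Claim 3.** *For $0<s<\alpha$, some test function of order $s$ has $\mathcal LF\le C-c|z|_{\mathbb T}^{-s-1}$. For $s>\alpha$, some test function of order $s$ has $\mathcal LF\ge c|z|_{\mathbb T}^{-s-1}$.*

**Claim 4.** *Let $0<a<1$ and $h^{-K}\le\rho/\gamma^a\le h^K$. Start from a locked pair with $|\delta_0|_{\mathbb T}\le\rho/4$. The probability that it stays locked through time $n_0$ and has $\|\Delta_{n_0}\|\ge\rho$ is $\tilde O(\rho+\gamma/\rho)$.*

*Proof of Theorem 1.* By Claim 1, w.o.p. the offset moves by less than $h^{-2}/2$ in the first $\gamma^{-2+\epsilon}$ steps. With (5), this proves the lower bound when $a\alpha=0$. Since $\tau$ is nonincreasing in $\rho$, the upper bound for $a=0$ follows from the one for small $a>0$. Assume from now on that $a>0$, and fix $a'\in(a,1)$.

*Averaging.* Let $F$ be a test function of order $s$, and let $\hat F=\min\{F,\gamma^{-s}\}$. Start from a locked pair whose offset $z$ has $|z|_{\mathbb T}\ge\gamma^{a'}$. For $3\ell$ steps, w.o.p. the offset stays in a ball around $z$ of radius $\tilde O(\gamma)=o(|z|_{\mathbb T})$. On this ball $\hat F=F$. By homogeneity and uniform continuity, also $\nabla^2F=\nabla^2F(z)+o(1)|z|_{\mathbb T}^{-s-2}$ there.

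Expand $F(\delta_{3\ell})$ and $F(\delta_{2\ell})$ to second order around $\delta_\ell$, and subtract. The linear term is $\nabla F(\delta_\ell)\cdot(\delta_{3\ell}-\delta_{2\ell})$. Its contribution is negligible by Claim 1, applied at time $\ell$. Claim 2(ii) evaluates the quadratic terms and bounds the remainders. We obtain
$$\mathbb E\big[\hat F(\delta_{3\ell})-\hat F(\delta_{2\ell})\big]=\tfrac12\gamma^2\ell\,\big(\mathcal LF(z)+o(1)|z|_{\mathbb T}^{-s-1}\big).$$

Return to the admissible start and put $t_j=n_0+j\ell$. Take $\rho'\in\{2\rho,\rho/4\}$ and an integer $N$ polynomial in $1/\gamma$. Let $J$ be the first $j$ at which $|\delta_{t_j}|_{\mathbb T}\le\rho'$, or the pair is not locked at $t_j$, or $j=N$. Since $\{j<J\}\in\mathcal F_{t_j}$, summing the last display gives
$$\mathbb E\hat F(\delta_{t_{J+2}})-\mathbb E\hat F(\delta_{t_2})=\tfrac12\gamma^2\ell\;\mathbb E\sum_{j<J}\Big(\mathcal LF(\delta_{t_j})+o(1)|\delta_{t_j}|_{\mathbb T}^{-s-1}\Big). \tag{6}$$
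By Lemma 1 and Claim 1, w.o.p. the pair is locked on $[n_0,t_N+n_0]$, every step of the offset up to that time is $\tilde O(\gamma)$, and $|\delta_k|_{\mathbb T}\ge h^{-2}/2$ for $k\le t_2$. We use these three facts below.

*Lower bound.* Let $0<s<\alpha$, $\rho'=2\rho$ and $N=\lceil\gamma^{-2-as+\epsilon}\rceil$, and take $F$ from Claim 3. Each summand in (6) is at most $C$, and $\mathbb E\hat F(\delta_{t_2})=\tilde O(1)$. On $\{\tau\le N\}$, inequality (5) forces $|\delta_{t_J}|_{\mathbb T}\le2\rho$, and hence $\hat F(\delta_{t_{J+2}})\ge c\rho^{-s}$, outside a negligible event. Therefore
$$\mathbb P(\tau\le N)=\tilde O\big(\rho^s(1+\gamma^2N)\big)=\tilde O(\gamma^{as}+\gamma^\epsilon).$$

*Upper bound.* Let $s>\alpha$, $\rho'=\rho/4$ and $N=\lceil\gamma^{-2-as-\epsilon}\rceil$, and take $F$ from Claim 3. Each summand in (6) is at least $c$. W.o.p. $J\ge1$ and $|\delta_{t_{J+2}}|_{\mathbb T}\ge\rho/8$, so the left side is at most $C\rho^{-s}$. Hence $\mathbb EJ\le C\gamma^{-2}\rho^{-s}$ and $\mathbb P(J=N)=\tilde O(\gamma^\epsilon)$. If $J<N$, we apply Claim 4 at time $t_J$. This gives $\tau\le t_N+n_0=\tilde O(N)$, except with probability $\tilde O(\rho+\gamma/\rho)$.

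Choosing $s$ close to $\alpha$ and renaming $\epsilon$ completes the proof. ∎

## 4 Convergence Rate of the Adaptive Scheme

**Theorem 2.** *Let $m\ge3$ and $r^2<\eta<1$, so that $a=\log\eta/(2\log r)\in(0,1)$. With high probability, the stepsize of Algorithm 1 at iteration $k$ is $k^{-1/(2+a\alpha)+o(1)}$, and*
$$\limsup_{k\to\infty}\frac{\log\big(f(\theta^{(1)}_k)-f(\theta^\star)\big)}{\log k}=-\frac1{2+a\alpha}.$$
*The limit superior is attained along a set of iterations of positive lower density.*

By Proposition 2, the exponent is $-(1+o(1))/(am)$ as $m\to\infty$ with $\sigma,\lambda,|S|$ fixed. Adding irrelevant features thus makes the polynomial rate arbitrarily slow.

The remaining difficulty is that a restart time depends on the data. We must rule out that it selects a new offset close to the lattice.

**Claim 5.** *In the setting of Theorem 2, the warm-up produces an admissible pair with probability $1-o(1)$. With probability $1-O(1/h)$, a phase started from an admissible pair ends, and its restart is admissible for the stepsize $r\gamma$.*

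*Proof of Theorem 2.* Phase $j$ has stepsize $\gamma_j=r^j\gamma_0$, and
$$\sum_{j\ge0}\log^{-2}(1/\gamma_j)=O\big(1/\log(1/\gamma_0)\big).$$
By Claim 5, with high probability every phase occurs and starts from an admissible pair. Then $h^{-2}\le\|\Delta_0\|\le Ch^4$, so Theorem 1 applies with $\rho=\sqrt\beta\|\Delta_0\|$.

By the Borel–Cantelli lemma, almost surely on this event, phase $j$ lasts $\gamma_j^{-2-a\alpha+o(1)}$ steps. Likewise, the pair is $5$-settled throughout all but finitely many phases. An iteration $k$ in phase $j$ therefore satisfies $k=\gamma_j^{-2-a\alpha+o(1)}$, and its error is $\tilde O(\gamma_j)$ by (2).

Conversely, fix $i\in Z$. Given $\mathcal F_k$ and $x_k$, the coordinate $\theta^{(1)}_{k+1,i}$ is Gaussian with standard deviation $\gamma_j\sigma|x_{k,i}|$. Hence $|\theta^{(1)}_{k+1,i}|\ge\gamma_j\sigma$ with conditional probability at least $c$, given $\mathcal F_k$. By the martingale law of large numbers, this happens on a set of iterations of positive lower density. There (2) bounds the error below by $\lambda\sigma\gamma_j$. ∎

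**A remedy.** Replace the sign step in (1) by soft-thresholding at level $\gamma\lambda$. This map is nonexpansive, so $\mathbb E\|D_k\|^2\le(1-\gamma)^k\|D_0\|^2$, and w.o.p. a phase ends within $n_0$ steps for every $m$. The delay comes from taking explicit steps across the kinks.

## 5 Conclusion and Future Work

In this paper, we determine how kinks delay the coupling-based diagnostic on the Gaussian Lasso. Modulo a lattice, the difference of the two runs diffuses without drift. This gives exact exponents for the waiting time and for the convergence of the adaptive scheme.

The results are asymptotic and do not contradict the experiments of Li and Xie. The obstruction (5) acts only when the threshold asks for a distance of order $\gamma\lambda$, and they use $\lambda=10^{-4}$. A geometrically decreasing threshold eventually reaches this regime.

Several cases remain open. For $a\ge1$, monotonicity gives $\tau\ge\gamma^{-2-\alpha+o(1)}$, but we have no matching upper bound. For a static threshold, and for $m\in\{1,2\}$, we analyze single phases and not the whole algorithm. Correlated designs would need a substitute for the reflection symmetry used in Claim 1.

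## A Proofs

Throughout, $u_k=\theta^{(1)}_{k,Z}/(2\gamma\lambda)$ and $v_k=\theta^{(2)}_{k,Z}/(2\gamma\lambda)$.

### A.1 A Technical Lemma

**Lemma 2.** *Let $M_k$ be real martingale differences with $\mathbb E[e^{\nu M_k}\mid\mathcal F_k]\le e^{C\nu^2K^2}$ for $|\nu|\le c/K$.*

*(i) For each $k$, w.o.p. $\big|\sum_{t<k}\gamma(1-\gamma)^{k-1-t}M_t\big|\le K\sqrt\gamma\,h$.*

*(ii) Let $K=O(1)$ and $X_{k+1}=X'_k+M_k$, where $X_k'$ is $\mathcal F_k$-measurable and $|X_k'|\le\max\{|X_k|-\frac12,\frac12\}$. Then for every small fixed $\nu>0$,*
$$\mathbb E[\cosh\nu X_{k+1}\mid\mathcal F_k]\le(1-c)\cosh\nu X_k+C. \tag{7}$$

*Proof.* In (i), the weights are at most $\gamma$ and their squares sum to at most $\gamma$. Apply Chernoff's bound with parameter $\pm1/(K\sqrt\gamma)$. In (ii), the left side is at most $e^{C\nu^2}\cosh\nu X'_k\le e^{C\nu^2-\nu/2}\cosh\nu X_k+C$. ∎

The hypothesis holds for the centered product of two zero-mean Gaussians, with $K$ the product of their standard deviations.

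### A.2 Proof of Lemma 1

(i) Stop the run when it leaves $\mathcal B$. Until then,
$$\theta_{k+1,S}-\theta^\star_S=(1-\gamma)(\theta_{k,S}-\theta_S^\star)+\gamma M_k,\qquad u_{k+1}=(1-\gamma)u_k-\tfrac12\operatorname{sgn}u_k+M_k',$$
where the coordinates of $M_k,M'_k$ satisfy the hypothesis of Lemma 2 with $K=O(1)$. Lemma 2(i) gives the bound on $S$.

By (7), the mean of $\cosh\nu u_{k,i}$ on the event of no earlier stop is at most $(1-c)^k\cosh\nu u_{0,i}+C$. Since $|u_{0,i}|\le C\gamma^{-2/3}$, Markov's inequality gives w.o.p. $|u_{k,i}|\le|u_{0,i}|\mathbf 1_{k<n_0/2}+h$. Both bounds hold up to and including the stopping time. Hence w.o.p. the run is not stopped by time $\gamma^{-p}$.

(ii) It remains to control $D_S$. While both runs are in $\mathcal B$,
$$D_{k+1,S}=(1-\gamma)D_{k,S}+\gamma M''_k,\qquad M_k''=D_{k,S}-\langle x_k,D_k\rangle x_{k,S}. \tag{8}$$
Stop also when $\|D_k\|>\gamma h^{q+1}$. Lemma 2(i) gives $\|D_{k,S}\|\le(1-\gamma)^k\|D_{0,S}\|+C\gamma^{3/2}h^{q+2}$. With (i), this shows that w.o.p. no stop occurs, and that $\|D_k\|\le C\gamma h$ for $k\ge n_0/2$. Apply Lemma 2(i) again from time $n_0/2$, with $K=C\gamma h$. This gives $\|D_{k,S}\|\le C\gamma^{3/2}h^2$ for $k\ge n_0$. ∎

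### A.3 Proof of Proposition 2

*Strict inequalities.* Let $0<s<\alpha$. Choose $s'>s$ and $\Phi\in\mathcal H_{s'}$ with $\mathcal A\Phi\le0$. Euler's identity gives $\nabla\Phi\ne0$, so strict concavity of the power gives $\mathcal A(\Phi^{s/s'})<0$.

Let $s>\alpha$. If $m=1$, take $\Phi=|z|^{-s}$. If $m\ge2$, applying $\mathcal A$ to $\|z\|^{-s}\varphi(z/\|z\|)$ defines a uniformly elliptic operator on the sphere with Lipschitz coefficients. By Schauder theory and the Krein–Rutman theorem, such an operator has a positive $C^2$ eigenfunction with a real eigenvalue. The eigenvalue is positive because $s>\alpha$.

*Upper bound on $\alpha$.* Let $s>\max\{m-2,0\}$ and $G=\|z\|^{-s}$. Chebyshev's sum inequality gives $\sum_jA_jz_j^2\ge\frac1m\|z\|^2\sum_jA_j$. Hence
$$\mathcal AG=s\|z\|^{-s-2}\Big((s+2)\frac{\sum_jA_jz_j^2}{\|z\|^2}-\sum_jA_j\Big)>0 .$$
Any $\Phi\in\mathcal H_s$ has a positive multiple that touches $G$ from above, and $\mathcal A\Phi>0$ at the point of contact. Thus $\alpha\le\max\{m-2,0\}$.

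*Lower bound on $\alpha$.* Put $p=2-\log\chi/\log m$ and $s=(p-1)m-2$. We may assume $s>0$, so that $1<p<2$. Let $G=\|z\|_p^{-s}$. Consider a point with $\|z\|_1=1$ and all $t_j=|z_j|$ positive. There $\mathcal AG$ has the sign of
$$(s+p)\sum_jt_j^p\,g(t_j)-(p-1)\,m\,\bar g\sum_jt_j^p,$$
where $g(t)=(1+(\chi-1)t)\,t^{p-2}$ and $\bar g=\frac1m\sum_jg(t_j)$.

By Jensen's inequality, $\bar g\ge m^{2-p}=\chi=g(1)$. Also $g(0+)=\infty$, and $g'$ changes sign at most once. So there is $t_*\in(0,1]$ with $g\ge\bar g$ on $(0,t_*]$ and $g\le\bar g$ on $[t_*,1]$. It follows that
$$\sum_jt_j^p\,(g(t_j)-\bar g)=\sum_j(t_j^p-t_*^p)(g(t_j)-\bar g)\le0 .$$
Since $s+p<(p-1)m$, we get $\mathcal AG<0$ off the coordinate hyperplanes.

Suppose $s>\alpha$. Scale a function $\Phi\in\mathcal H_s$ with $\mathcal A\Phi>0$ so that it touches $G$ from below at some $z$. If $z_j=0$, changing $z_j$ to $\pm t$ lowers $G$ by at least $c|t|^p$ for small $t$. This is impossible, since $\Phi$ is $C^2$ and $p<2$. If no coordinate of $z$ vanishes, then $\mathcal AG(z)\ge\mathcal A\Phi(z)>0$, again a contradiction. Thus $\alpha\ge s$. ∎

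### A.4 Proof of Claim 1

Since $\mathbb EY_k=-\gamma\,\mathbb E[u_k-v_k]$, it suffices to show that $\mathbb Eu_{k,i}$ is negligible for each $i\in Z$.

Let $P$ be the kernel of (1), and let $R$ flip the sign of coordinate $i$. As $\tilde\theta_i=0$, we have $P(R\theta,\cdot)=R_\#P(\theta,\cdot)$. So $P$ preserves functions that are odd under $R$. On such functions it agrees with the sub-Markov kernel
$$Q(\theta,\cdot)=P(\theta,\cdot)-P(\theta,\cdot)\wedge R_\#P(\theta,\cdot),$$
because the removed measure is symmetric. Hence $|\mathbb Eu_{k,i}|\le(Q^k|u_i|)(\theta_0)$.

For each $L$, the removed mass is at least some $c_L>0$ when $\theta\in\mathcal B$ and $|u_i|\le L$. To see this, condition on $(x_j)_{j\ne i}$ and on $\xi'=\xi-\theta_ix_i$. These determine $e=(y-\langle x,\theta\rangle)/(2\lambda)$ and all other coordinates of the next iterate. The conditional law of $x_i$ is
$$\mathcal N\Big(\frac{-\theta_i\xi'}{\sigma^2+\theta_i^2},\ \frac{\sigma^2}{\sigma^2+\theta_i^2}\Big).$$
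For large $C$, the event $\{1\le|e|\le2,\ |\xi'|\le C\}$ has probability bounded below. On it, the next value $u_i-\frac12\operatorname{sgn}u_i+ex_i$ is conditionally Gaussian, with bounded mean and variance of order one. Its law overlaps its mirror image by a constant.

Let $W=B+\cosh\nu u_i$. By (7), on $\mathcal B$,
$$QW\le W-c\cosh\nu u_i+C-Bc_L\mathbf 1_{|u_i|\le L}.$$
Choosing first $L$ and then $B$ large gives $QW\le(1-c')W$ on $\mathcal B$. Paths that leave $\mathcal B$ contribute negligibly, since $Q\le P$. The others contribute at most $Ce^{-c'k}W(\theta_0)\le Ce^{-c'h^6+Ch^5}$. This proves the first statement.

For the second, let $t\ge\ell$. Replace $Y_t$ by zero unless the pair is $5$-settled at time $t-\ell$ and $\|Y_t\|\le\gamma h^9$. By Lemma 1, w.o.p. this changes nothing. The modified variables have negligible means given $\mathcal F_{t-\ell}$. After centering, they are martingale differences along each residue class modulo $\ell+1$. Apply Azuma's inequality to each class. The first $\ell$ increments add only $\tilde O(\gamma)$. ∎

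### A.5 Proof of Claim 2

Let $[p]$ denote the representative of $p$ modulo $1$ in $[-\frac12,\frac12)$, and let $\phi(u)=u-\frac12\operatorname{sgn}u$. Both act coordinatewise. Here we take $\operatorname{sgn}0=1$, which affects only null events. We replace $z$ by $[z]$.

*Step 1: a frozen chain.* Put $e_k=(\xi_k+\langle x_{k,S},\tilde\theta_S-\theta^{(1)}_{0,S}\rangle)/(2\lambda)$. These variables are i.i.d. $\mathcal N(0,\varsigma^2)$, independent of the $x_{k,Z}$, and $\varsigma=\varsigma_\star+o(1)$. Starting from $(u_0,v_0)$, define
$$\bar u_{k+1}=\phi(\bar u_k)+e_kx_{k,Z},\qquad \bar v_{k+1}=\phi(\bar v_k)+e_kx_{k,Z}.$$
Then $\bar\Delta_k=\bar u_k-\bar v_k\equiv z$ modulo $\mathbb Z^m$. Extend $\bar\Delta_k$ by zero on $S$.

For $k\le3\ell$, w.o.p. the residual $(y_k-\langle x_k,\theta_k\rangle)/(2\lambda)$ of each run is $e_k+\tilde O(\gamma)$. So the true and frozen chains differ by $\tilde O(\gamma)$ until their signs first disagree. A first disagreement requires a frozen coordinate within $\tilde O(\gamma)$ of zero at some time $k\ge1$. This has probability $\tilde O(\gamma)$, because for small $t$,
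$$\sup_y\mathbb P(|e_kx_{k,i}-y|\le t)\le\mathbb E\min\{1,t/|e_k|\}\le Ct\log(1/t).$$
In any case, w.o.p. both differences are $\tilde O(1)$ and $\Delta_{k,S}=\tilde O(\sqrt\gamma)$. Hence
$$\mathbb E\|\Delta_k-\bar\Delta_k\|^2=\tilde O(\gamma),\qquad k\le3\ell. \tag{9}$$

*Step 2: mixing.* We use Harris' theorem (Hairer and Mattingly 2011, Theorem 1.2). Suppose that a kernel satisfies $PW\le\vartheta W+K$ with $W\ge1$ and $\vartheta<1$. Suppose also that it dominates a fixed nonzero measure on $\{W\le L\}$ for some $L>2K/(1-\vartheta)$. Then it has a unique invariant law $\Pi$, and
$$|P^kg-\Pi g|\le Ce^{-ck}W\quad\text{whenever }|g|\le W. \tag{10}$$
The constants depend only on $\vartheta,K,L$ and the mass of that measure.

For the frozen pair, (7) gives the drift condition with $W=\sum_i(\cosh\nu\bar u_i+\cosh\nu\bar v_i)$. The noise $e_kx_{k,Z}$ has a density bounded below on bounded sets. From a bounded set, we may therefore arrange with probability bounded below that the next midpoint $(\bar u+\bar v)/2$ is uniform on $[-\frac12,\frac12]^m$.

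After such a step, consider a coordinate with gap $|\bar u_i-\bar v_i|>1$. The two points straddle zero, so $\phi$ reduces the gap by one. If the gap is at most one, $\phi$ maps both points into $[-\frac12,\frac12)$. After boundedly many such steps, $(\phi(\bar u),\phi(\bar v))=(U,[U-z])$ with $U$ uniform on the cube. One more step gives a law that does not depend on the start. Applying Harris' theorem to a power of the kernel proves (10), uniformly in $z$ and in $\varsigma$ near $\varsigma_\star$.

*Step 3: the stationary pair.* The chain $w_{k+1}=\operatorname{st}(w_k)+e_kx_{k,Z}$ also satisfies Harris' conditions. Start it in stationarity. Put $\omega(w)=(w+\frac12)\mathbf 1_{|w|<1/2}$ coordinatewise, and $\Omega_k=\sum_{t<k}\omega(w_t)$. Checking the cases $w\ge\frac12$, $w\le-\frac12$ and $|w|<\frac12$ gives
$$\phi(w+p)=\operatorname{st}(w)+[p+\omega(w)],\qquad -\tfrac12\le p<\tfrac12 .$$
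So, with $U$ uniform on the cube and independent of everything else, the stationary frozen pair is
$$\bar u_k=w_k+[U+\Omega_k],\qquad \bar v_k=w_k+[U-z+\Omega_k].$$
As a function of $U_i$, the difference $\bar\Delta_{k,i}$ equals $z_i-\operatorname{sgn}(z_i)\mathbf 1_I$ for an arc $I$ of length $|z_i|$. Conditionally on everything except $U$, different coordinates are thus independent and centered, and
$$\mathbb E_U[\bar\Delta_{k,i}\bar\Delta_{k',i}]=\Gamma_{z_i}(\Omega_{k',i}-\Omega_{k,i}),\qquad \Gamma_y(t)=(|y|-|t|_{\mathbb T})_+-y^2 .$$

*Step 4: the covariance.* Let $\bar X_n=\sum_{k<n}\langle x_k,\bar\Delta_k\rangle x_{k,Z}$ in stationarity. Then
$$\mathbb E[\bar X_{n,j}\bar X_{n,j'}]=\sum_{i\in Z}\sum_{k,k'<n}\mathbb E\big[x_{k,j}\,x_{k',j'}\,x_{k,i}\,x_{k',i}\,\Gamma_{z_i}(\Omega_{k',i}-\Omega_{k,i})\big].$$
The process $\Omega_{\cdot,i}$ does not involve the other coordinates of $x_Z$. So this expression vanishes for $j\ne j'$. For $j=j'$, each $i\ne j$ contributes $n|z_i|(1-|z_i|)$, and $i=j$ contributes $nV_n(z_j)$, where
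$$V_n(y)=3|y|(1-|y|)+2\sum_{k=1}^{n-1}\Big(1-\frac kn\Big)R_k(y),\qquad R_k(y)=\mathbb E\big[x_{0,j}^2\,\Gamma_y(\Omega_{k,j})\big].$$
We need four properties of these quantities.

(a) *Decay.* Write $R_k(y)=\mathbb E[x_{0,j}^2\bar\Delta_{0,j}\bar\Delta_{k,j}]$ with $z_j=y$. By (10), the conditional mean of $\bar\Delta_{k,j}$ at time $1$ is at most $Ce^{-ck}W(w_1,w_1)$ in absolute value. Also $\mathbb E_U|\bar\Delta_{0,j}|\le2|y|$, and $\mathbb E[x_{0,j}^2W(w_1,w_1)]\le C$ for small $\nu$. Hence $|R_k(y)|\le Ce^{-ck}|y|$.

(b) *Convergence.* The law of $w_0$ is continuous in $\varsigma$ in total variation, being a uniform limit of finite-step laws. The same continuity holds for finitely many $e_k$. Since $|\Gamma_y|\le|y|$, the ratio $R_k(y)/|y|$ is continuous in $\varsigma$, uniformly in $y$. With (a), this gives $V_n(y)=V(y)+o(1)|y|$ as $n\to\infty$ and $\varsigma\to\varsigma_\star$. Here $V(y)=3|y|(1-|y|)+2\sum_{k\ge1}R_k(y)$ is evaluated at $\varsigma_\star$, and $V(y)\le C|y|$.

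(c) *Behavior at zero.* As $y\to0$, $\Gamma_y(t)/|y|\to\mathbf 1_{t\in\mathbb Z}$. Each $w_{t,j}$ has a density given its past. So, up to a null event, $\Omega_{k,j}\in\mathbb Z$ exactly when $|w_{t,j}|\ge\frac12$ for all $t<k$. By (a) and dominated convergence, $\chi<\infty$ and $V(y)/|y|\to\chi$.

(d) *Nondegeneracy.* We have $nV_n(y)=\mathbb E(\sum_{k<n}x_{k,j}^2\bar\Delta_{k,j})^2$. Condition on $w_0$, $U$ and all products $e_kx_{k,j}$. This determines every $\bar\Delta_{k,j}$ and leaves the $x_{k,j}^2$ independent. The conditional variance of $x_{k,j}^2$ is a positive function of $e_kx_{k,j}$, which is independent of $\bar\Delta_{k,j}$. Hence $V(y)\ge c|y|$.

The field $\Sigma_{jj}(z)=V(z_j)+\sum_{i\ne j}|z_i|(1-|z_i|)$, extended periodically, therefore has the stated bounds and behavior at zero. By (10), at time $\ell$ the frozen chain is stationary up to a negligible error in the $W$-weighted norm. In stationarity $\mathbb E\|\bar\Delta_k\|^2\le\|z\|_1$, so (9) gives (i).

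For (ii), by (9) and the Cauchy–Schwarz inequality, replacing $\bar\Delta$ by $\Delta$ changes the second moment matrix of the block sum by $\tilde O(\gamma+\sqrt{\gamma|z|_{\mathbb T}})$. This is $o(1)|z|_{\mathbb T}$ when $|z|_{\mathbb T}\ge\gamma^{a'}$. ∎

### A.6 Proof of Claim 3

Take $\Phi\in\mathcal H_s$ from Proposition 2. By Claim 2, $\mathcal L\Phi=\mathcal A\Phi+o(\|z\|^{-s-1})$ near zero. For $s<\alpha$, multiply $\Phi$ by a smooth cutoff around zero and extend periodically.

For $s>\alpha$, choose a small $\iota$ such that $\mathcal L\Phi\ge c\|z\|^{-s-1}$ for $\|z\|\le\iota$. Put $t_-=\frac12\min_{\|z\|\le\sqrt m}\Phi$ and $t_+=\max_{\|z\|\ge\iota}\Phi$. On the compact set $\{t_-\le\Phi\le t_+\}$,
$$|\mathcal L\Phi|\le C|z|_{\mathbb T},\qquad \nabla\Phi^\top\Sigma\nabla\Phi\ge c|z|_{\mathbb T}.$$
Let $g$ be convex and $C^2$, equal to $(t-t_-)_+^n$ for $t\le t_+$, and affine for large $t$. Then $G=g(\Phi)$ has bounded support and
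$$\mathcal LG=g'(\Phi)\,\mathcal L\Phi+g''(\Phi)\,\nabla\Phi^\top\Sigma\nabla\Phi .$$
On $[t_-,t_+]$ we have $g''\ge(n-1)g'/t_+$. For large $n$, this gives $\mathcal LG\ge g'(\Phi)|z|_{\mathbb T}$ on the compact set. For $\|z\|\le\iota$, we have $\mathcal LG\ge g'(2t_-)\mathcal L\Phi$. Hence $\mathcal LG\ge0$ off the origin, and $\mathcal LG\ge c\|z\|^{-s-1}$ on $[-\frac12,\frac12]^m\setminus\{0\}$. Let $F$ be the sum of all integer translates of $G$. ∎

### A.7 Proof of Claim 4

Let $E_t$ be the event that, at all times up to $t$, the pair is locked and $|\delta|_{\mathbb T}\le\rho/2$. By Claim 2(i),
$$\mathbb E\big[\|\Delta_t\|^2\mathbf 1_{E_{t-\ell}}\big]\le C\rho,\qquad t\ge\ell. \tag{11}$$
So the variables $Y_t\mathbf 1_{E_{t-\ell}}$ have second moments $O(\gamma^2\rho)$. By Claim 1, their means given $\mathcal F_{t-\ell}$ are negligible. Doob's inequality along residue classes modulo $\ell+1$ shows that their largest partial sum up to $n_0$ has second moment $\tilde O(\gamma\rho)$. The first $\ell$ steps move the offset by $\tilde O(\gamma)$ w.o.p. Hence the probability that the pair stays locked while $E_{n_0}$ fails is $\tilde O(\gamma/\rho)$.

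Next, unroll (8) from time $\ell$, inserting $\mathbf 1_{E_t}$ in the term at time $t$. Orthogonality of the martingale terms and (11) give $\mathbb E[\|\Delta_{n_0,S}\|^2\mathbf 1_{E_{n_0}}]\le C\gamma\rho$. So on $E_{n_0}$, outside an event of probability $O(\gamma/\rho+\rho)$, we have $\|\Delta_{n_0,S}\|\le\rho/2$ and $\|\Delta_{n_0,Z}\|<\frac12$. The latter implies $\|\Delta_{n_0,Z}\|=|\delta_{n_0}|_{\mathbb T}\le\rho/2$. Thus $\|\Delta_{n_0}\|<\rho$. ∎

### A.8 Proof of Claim 5

By Theorem 1, for a large fixed $p$ we have $n_0+b\le\tau\le\gamma^{-p}$ with probability $1-O(\gamma^c)$. W.o.p. the pair is then locked during the last $b$ steps, each of which has length $O(\gamma h^2)$. So the restarted pair is $4$-settled. It remains to control its offset.

*The last feature vector is not small.* Condition on $\mathcal F_k$, with $\tau>k$ and the pair $5$-settled. Put $z=\Delta_k-\zeta_k$ and $\hat\gamma=\gamma\|\Delta_k\|=\tilde O(\gamma)$. Choose orthonormal vectors $o_1,o_2,o_3$ such that $o_1=\Delta_k/\|\Delta_k\|$, $z=z_1o_1+z_2o_2$, and $o_3$ is supported on $Z$. This is possible because $m\ge3$.

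Write $g_i=\langle x_k,o_i\rangle$ and $x'=x_k-g_3o_3$. By (4), $\tau=k+1$ exactly when $H(x')+\hat\gamma^2g_1^2g_3^2<0$, where
$$H(x')=\|z\|^2-\rho^2-2\hat\gamma g_1(z_1g_1+z_2g_2)+\hat\gamma^2g_1^2\|x'\|^2 .$$
We show that, up to a negligible term,
$$\mathbb P(H<0)\le2\,\mathbb P(H+\hat\gamma^2g_1^2<0). \tag{12}$$
If $\|z\|\le\rho/2$, both events hold w.o.p. Otherwise, at least one of the following linear maps is available.

- If $|z_2|\ge\rho/3$, replace $g_2$ by $g_2+\hat\gamma g_1/z_2$.
- If $|z_1|\ge\rho/3$, replace $(g_1,g_2)$ by $(\mu g_1,g_2/\mu)$, where $\mu=1+\hat\gamma/z_1$.

Each map preserves volume and is within $\tilde O(\gamma/\rho)$ of the identity. On $\{\|x'\|\le h\}$, it changes the Gaussian density by a factor $1+o(1)$. On the same set, the first map lowers $H$ by $(2+o(1))\hat\gamma^2g_1^2$ and the second by $(4+o(1))\hat\gamma^2g_1^2$. This proves (12).

The variable $g_3$ is independent of $x'$, and $|g_3|\le\|x_{k,Z}\|$. Therefore, up to a negligible term,
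$$\mathbb P\big(\tau=k+1,\ \|x_{k,Z}\|\le1/h\big)\le\frac1h\,\mathbb P(H<0)\le\frac Ch\,\mathbb P\big(H+\hat\gamma^2g_1^2<0,\ |g_3|\le1\big)\le\frac Ch\,\mathbb P(\tau=k+1).$$
Take expectations and sum over $k<\gamma^{-p}$. This gives $\|x_{\tau-1,Z}\|>1/h$ with probability $1-O(1/h)$.

*The last label noise is fresh.* By (4), the event $\{\tau=k+1\}$ is determined by $\mathcal F_k$ and $x_k$. Since $b\ge1$, the restarted difference
$$\frac{\theta^{(1)}_{k+1}-\theta^{(2)}_{k+1-b}}{2r\gamma\lambda}$$
equals $\xi_kx_k/(2r\lambda)$ plus a vector determined by $\mathcal F_k$ and $x_k$. If $\|x_{k,Z}\|>1/h$, one of its coordinates in $Z$ is conditionally Gaussian with standard deviation at least $c/h$. That coordinate lies within $h^{-2}$ of an integer with probability $O(1/h)$. Since $h$ increases at a restart, the new pair is admissible with probability $1-O(1/h)$.

Finally, the warm-up gives a $4$-settled pair with probability $1-o(1)$, by (3) and Lemma 1(i). It ends at a deterministic time, so its last feature vector has $\|x_Z\|>1/h$ with probability $1-O(1/h)$. The same label-noise argument then applies. ∎
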